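# One Bit of Client Memory Decides the Power of the Subsampled Shuffle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the subsampled shuffle model, a server repeatedly asks a hidden random subset of $n$ clients for one randomized message each, and receives the messages without the senders' names. Known Renyi differential privacy (RDP) bounds show that the clients can afford about $n^2\epsilon/\lambda$ locally private reports at order $\lambda$ and budget $\epsilon$. We ask whether any protocol can do better, allowing arbitrary randomizers, any number of adaptive rounds, and any method of privacy accounting.

If clients keep no state between rounds, we prove a converse to privacy amplification: naming the sender of every message leaks only $O(\epsilon(n/\lambda+\log n))$ nats about each client. A similar converse holds for approximate DP. For a wide range of $\delta$, the optimal excess risk of convex Lipschitz optimization over the $d$-dimensional simplex is therefore of order $\sqrt{d\log(1/\delta)}/(n\epsilon)$, whenever this lies between the sampling error and one. The lower bound holds even for linear losses, where a trusted curator achieves $O(\log d/(n\epsilon))$.

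If instead each client keeps one bit, we show that the same model implements every finite symmetric central mechanism, with arbitrarily small loss in privacy and accuracy. For private selection, the resulting exponential gap already appears with polynomially many rounds.

## 1 Introduction

Clients in cross-device federated learning are usually treated as stateless [KMA+21]. A device is sampled, answers one request from its local data, and leaves. The shuffle model [EFM+19, CSU+19] protects such clients by hiding who sent which answer. The CLDP-SGD algorithm [GDD+21] combines sampling and shuffling: in each of $T$ rounds, $k$ of the $n$ clients send a locally differentially private (LDP) gradient through a shuffler.

Girgis, Data and Diggavi [GDD21] bounded the RDP of this process. For a constant local parameter and moderate order $\lambda$, their bound scales as $\lambda Tk/n^2$. A budget $\epsilon$ thus pays for about $n^2\epsilon/\lambda$ reports, which gives an achievable trade-off between privacy and optimization error.

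Is this trade-off the best that the model allows? The lower bound in [GDD21] concerns one round of one randomizer, so it leaves many possibilities open. A protocol could use randomizers that are not LDP. It could let the data of the other clients serve as noise. It could also adapt its requests so that the total privacy loss is far below the sum of the per-round losses. In the central model, avoiding composition gives exponential savings: the best of $d$ candidates can be selected from $O(\log d)$ records [MT07].

We show that the answer depends on whether a client can remember anything. Our contributions are:

- **A converse to amplification.** Take any memoryless protocol whose transcript is $(\lambda,\epsilon)$-RDP. Removing both the shuffler and the secrecy of the sample leaks only $O(\epsilon(n/\lambda+\log n))$ nats per client (Theorem 1). For $(\epsilon,\delta)$-DP the bound is $O(n\epsilon^2/\log(1/\delta)+\epsilon\log n)$ (Theorem 2). Nothing is assumed about the privacy of individual rounds. The proof compares two growth rates. Without memory, a lower bound on the divergence between transcripts grows quadratically in the number of changed records. Group privacy allows only linear growth, for up to $\lambda$ records.

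- **The optimal trade-off on the simplex.** We obtain matching bounds for convex optimization over the simplex, including the dependence on $\lambda$ and $\delta$ (Theorem 3). Memoryless selection needs on the order of $\sqrt{d\log(1/\delta)}/\epsilon$ clients, however many rounds are run. Under pure DP with constant $\epsilon$ it needs nearly $d$ clients, as in the local model.

- **Universality with one bit.** With one bit per client, three possible messages, and any fixed batch size, the model simulates every finite symmetric central mechanism (Theorem 4). The hidden sample lets the clients write an arbitrary function of the dataset into the bias of the parity of their bits. This general simulation is very inefficient. For selection with constant error, we give a protocol with polylogarithmically many clients and polynomially many rounds (Theorem 5).

**Related work:** The closest results are the following; Appendix A gives further background.

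- *Lower bounds for selection:* In one shuffle round, selection needs $\Omega(d)$ clients with one message each [GGK+21], $\Omega(d/m)$ with $m$ messages [CGKM21], and $\Omega(\sqrt d/\epsilon)$ if privacy must survive dropouts [CU21]. Asi et al. [AFN+26] prove an $\Omega(\sqrt{d/\rho})$ bound for adaptive Gaussian aggregation queries whose concentrated DP costs sum to $\rho$. They split the Gaussian noise among the clients and then use techniques of [BGM+16, DR19]. Our lower bound has the same two stages, but there is no given noise to split and no per-round budget to add up. We also obtain the factor $\sqrt{\log(1/\delta)}$ from $(\epsilon,\delta)$-DP itself, without assuming how that guarantee was derived.

- *Universality of shuffling:* With unrestricted memory and many messages per client, shuffling supports general secure computation [IKOS06, BHNS20]. Even one multi-message round suffices [BEGI25]. Sending those messages one per round would require a client to store its correlated randomness. Theorem 4 reduces the storage to one bit, and Theorem 3 shows that this bit is necessary.

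**Paper organization:** Section 2 defines the model and Section 3 states the results. Sections 4–8 prove Theorems 1–5 in order.

## 2 Preliminaries and Problem Formulation

All distributions are discrete, logarithms are natural, and $n,d\ge2$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\mathrm{KL}$ for relative entropy, $\mathrm{TV}$ for total variation distance, and $h^2(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}$. We use the variational inequality

$$\mathbb E_P[g]\le \mathrm{KL}(P\|Q)+\log\mathbb E_Q[e^g].\tag{1}$$

Two datasets in $\mathcal X^n$ are neighbors if they differ in at most one record.

**Definition 1 (DP [DMNS06]).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in E]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in E]+\delta$ for all neighbors $\mathcal D,\mathcal D'$ and events $E$.

**Definition 2 (RDP [Mir17]).** A mechanism is $(\lambda,\epsilon)$-RDP if its output laws $P,P'$ on any two neighbors satisfy $D_\lambda(P\|P'):=\frac1{\lambda-1}\log\sum_yP(y)^\lambda P'(y)^{1-\lambda}\le\epsilon$. We include the limits $\lambda=1$ (KL) and $\lambda=\infty$ (pure DP).

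We need two facts from [BS16]. If $|\log(P/P')|\le\Delta$ everywhere, then

$$D_\lambda(P\|P')\le\lambda\Delta^2/2.\tag{2}$$

A mechanism that is $(\lambda,\rho\lambda)$-RDP for all $\lambda$ is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP. The following form of group privacy is proved in Appendix B.

**Lemma 1 (Group privacy).** Let $P,P'$ be the output laws of a mechanism on datasets that differ in at most $s\ge1$ records.

1. Under $(\lambda,\epsilon)$-RDP with $s\le\lambda$, we have $\mathrm{KL}(P\|P')\le e\,s\epsilon$.
2. Under $(\epsilon,\delta)$-DP, we have $P(E)\le e^{s\epsilon}P'(E)+se^{(s-1)\epsilon}\delta$ for every $E$.

### 2.1 Problem formulation

Client $i$ holds a record $x_i\in\mathcal X$, and $\mathcal D=(x_1,\dots,x_n)$. Everyone follows the protocol, and privacy is required against the server.

**Definition 3 (Subsampled shuffle protocol).** A *memoryless* protocol $\Pi$ has an arbitrary finite number of rounds. Round $t$ proceeds as follows.

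1. Using its coins and everything it has seen, the server chooses a batch size $k_t\in[n]$ and a randomizer $\mathcal R_t$ with a countable message set.
2. A uniformly random set $\mathcal U_t$ of $k_t$ clients is drawn. It is hidden from the server.
3. Each $i\in\mathcal U_t$ sends one message drawn from $\mathcal R_t(x_i)$ with fresh coins. The server receives the histogram of the messages.

In a protocol *with one bit of memory*, client $i$ also has a state $\sigma_i\in\{\pm1\}$, initially $+1$. When sampled, it draws its message and new state jointly from $\mathcal R_t(x_i,\sigma_i)$.

The transcript $\Pi(\mathcal D)$ consists of the server's choices and the histograms, and the output is computed from it. The protocol is private if the map $\mathcal D\mapsto\Pi(\mathcal D)$ is private. The randomizers need not be LDP. We take the server's strategy to be defined on every history.

The *labelled transcript* $\Pi^{\rm lab}(\mathcal D)$ of a memoryless protocol additionally records each $\mathcal U_t$ and who sent each message. The server's choices still depend only on the unlabelled history. We measure its privacy by a leave-one-out divergence, in the spirit of [FS18].

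**Definition 4 (Local leakage).** A memoryless protocol has local leakage $(\kappa,\eta)$ if, for every $i$ and every value $\mathcal D_{-i}$ of the other records, there is a law $Q_{\mathcal D_{-i}}$ with the following property. For every $x_i$, some law $\widetilde P$ satisfies

$$\mathrm{TV}(\Pi^{\rm lab}(\mathcal D),\widetilde P)\le\eta,\qquad \mathrm{KL}(\widetilde P\|Q_{\mathcal D_{-i}})\le\kappa .$$

Our learning task is empirical risk minimization over the probability simplex $\mathcal C\subset\mathbb R^d$:

$$\min_{\theta\in\mathcal C}\ F(\theta,\mathcal D):=\frac1n\sum_{i=1}^nf(\theta,x_i).$$

Each $f(\cdot,x)$ is convex and has, at every point, a subgradient of $\ell_\infty$-norm at most one. The excess risk of $\theta$ is $F(\theta,\mathcal D)-\min_{\mathcal C}F(\cdot,\mathcal D)$. *Selection* is the case $\mathcal X=\{\pm1\}^d$ and $f(\theta,x)=-\langle\theta,x\rangle$. There we write $\bar x=\frac1n\sum_ix_i$.

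## 3 Main Results

The first two theorems bound how much privacy subsampling and shuffling can supply to any memoryless protocol.

**Theorem 1 (Converse for RDP).** Let $\lambda\in[1,\infty]$. Every memoryless $(\lambda,\epsilon)$-RDP protocol has local leakage $(\kappa,0)$ with

$$\kappa=11\,\epsilon\Big(\frac n\lambda+\log(en)\Big).$$

**Theorem 2 (Converse for approximate DP).** Let $0<\epsilon\le1$ and $e^{-n\epsilon}\le\delta<1$. Every memoryless $(\epsilon,\delta)$-DP protocol has local leakage $(\kappa,\eta)$ with

$$\kappa=\frac{320\,n\epsilon^2}{\log(1/\delta)}+80\,\epsilon\log(100n),\qquad \eta=7n^2\delta^{3/4}.$$

For a given privacy requirement, let $\mathcal E=\sup_f\inf_\Pi\sup_{\mathcal D}\mathbb E[\text{excess risk}]$, where $\Pi$ ranges over the memoryless protocols meeting it.

**Theorem 3 (Optimal privacy-convergence trade-off).** We have

$$c\min\Big\{1,\sqrt{\tfrac dN}\Big\}-\sqrt{\tfrac{2\log d}n}\ \le\ \mathcal E\ \le\ C\min\Big\{1,\sqrt{\tfrac dN}\Big\}$$

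in each of the following cases.

1. **RDP:** $(\lambda,\epsilon)$-RDP with $1\le\lambda\le n/\log(en)$, and $N=n^2\epsilon/\lambda$.
2. **Approximate DP:** $(\epsilon,\delta)$-DP with $\epsilon\le1$ and $4\log n\le\log(1/\delta)\le n\epsilon/\log(en)$, and $N=n^2\epsilon^2/\log(1/\delta)$.

For pure $\epsilon$-DP, the upper bound holds with $N=n\epsilon$ and the lower bound with $N=n\epsilon\log(en)$. All lower bounds hold already for selection.

**Remark 1.** In cases 1 and 2 the bounds match once $\min\{1,\sqrt{d/N}\}$ exceeds a constant multiple of the sampling error $\sqrt{\log d/n}$. We do not determine the optimal empirical risk below that level. For the population risk, our proof gives the lower bound without the subtracted term.

**Remark 2.** Theorem 2 cannot be extended to two messages per round. Run the histogram protocol of [BC20] with one bin per round. It is memoryless, sends at most two messages per client per round, and has privacy parameters independent of $|\mathcal X|$. Its labelled transcript reveals most records exactly.

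We now add one bit of memory. A mechanism is *symmetric* if its output law does not depend on the order of the records. Randomly permuting the input makes any mechanism symmetric at no cost in privacy.

**Theorem 4 (One bit is universal).** Let $\mathcal X,\mathcal Z$ be finite, let $\mathcal A:\mathcal X^n\to\mathcal Z$ be a symmetric mechanism, and fix $k\in[n]$ and $\eta>0$. There are a protocol $\Pi$ with one bit of memory, batch size $k$, and messages in $\{+1,-1,\bot\}$, and a randomized map $\mathrm{Sim}$, such that for every $\mathcal D$:

1. **Accuracy:** the output of $\Pi$ is within total variation distance $\eta$ of $\mathcal A(\mathcal D)$.
2. **Privacy:** the laws of $\Pi(\mathcal D)$ and $\mathrm{Sim}(\mathcal A(\mathcal D))$ agree pointwise up to a factor $e^{\pm\eta}$.

Thus an $(\epsilon,\delta)$-DP mechanism yields an $(\epsilon+2\eta,e^\eta\delta)$-DP protocol, including when $\delta=0$. At order $\lambda>1$, the RDP parameter increases by at most $\eta(2\lambda-1)/(\lambda-1)$. Applied to the exponential mechanism [MT07], the theorem gives pure $\epsilon$-DP selection with excess risk $O(\log d/(n\epsilon))$.

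**Theorem 5 (Selection in polynomially many rounds).** Let $\alpha,\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. Put $L=\lceil C\alpha^{-1}\log(d/(\alpha\delta))\rceil$ and suppose $n\ge CL^3/\epsilon$. There is an $(\epsilon,\delta)$-DP protocol with one bit of memory, batch size $n$, and $\mathrm{poly}(n)\,e^{O(L)}$ rounds that outputs, with probability at least $1-\delta$, an index $j$ with $\bar x_j\ge\max_l\bar x_l-\alpha$.

For constant $\alpha,\epsilon$ and $\delta=1/\mathrm{poly}(d)$, this uses $O(\log^3d)$ clients and $\mathrm{poly}(d)$ rounds.

## 4 Proof of Theorem 1: Converse for RDP

We first compare one round with sampling with replacement. We then express the leakage as an integral and bound each part of it by group privacy.

### 4.1 One round

Fix a randomizer $\mathcal R$ and batch size $k$. Let $\mathcal M(\mathcal D)$ be the law of the histogram, and let $\bar r_{\mathcal D}=\frac1n\sum_i\mathcal R(x_i)$ be the average message law.

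**Lemma 2 (Comparison with independent samples).** For any datasets $\mathcal D,\mathcal D'$,

$$\mathrm{KL}(\mathcal M(\mathcal D)\|\mathcal M(\mathcal D'))\ge k\,\mathrm{KL}(\bar r_{\mathcal D}\|\bar r_{\mathcal D'}),\qquad 1-h^2(\mathcal M(\mathcal D),\mathcal M(\mathcal D'))\le e^{-k\,h^2(\bar r_{\mathcal D},\bar r_{\mathcal D'})}.$$

*Proof.* For a function $\psi\ge0$ on messages, let $\psi^\times$ be its product over the $k$ received messages. This is a function of the histogram. With $a_i=\mathbb E_{\mathcal R(x_i)}\psi$, Maclaurin's inequality (also a case of Hoeffding's comparison [Hoe63]) gives

$$\mathbb E_{\mathcal M(\mathcal D)}\psi^\times=\binom nk^{-1}\sum_{|\mathcal U|=k}\prod_{i\in\mathcal U}a_i\le\big(\mathbb E_{\bar r_{\mathcal D}}\psi\big)^k.\tag{3}$$

If some message is possible under $\mathcal D$ but not $\mathcal D'$, both KL divergences are infinite. Otherwise take $\psi=\bar r_{\mathcal D}/\bar r_{\mathcal D'}$. Then $\mathbb E_{\mathcal M(\mathcal D')}\psi^\times\le1$ by (3), and $\mathbb E_{\mathcal M(\mathcal D)}\log\psi^\times=k\,\mathrm{KL}(\bar r_{\mathcal D}\|\bar r_{\mathcal D'})$. Now apply (1).

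For the second claim, put $\psi=\sqrt{\bar r_{\mathcal D'}/\bar r_{\mathcal D}}$ and $\phi=1/\psi$ on the common support, and set both to zero elsewhere. On histograms possible under both datasets, $\psi^\times\phi^\times=1$. By Cauchy–Schwarz and (3),

$$1-h^2(\mathcal M(\mathcal D),\mathcal M(\mathcal D'))\le\sqrt{\mathbb E_{\mathcal M(\mathcal D)}\psi^\times\cdot\mathbb E_{\mathcal M(\mathcal D')}\phi^\times}\le\big(1-h^2(\bar r_{\mathcal D},\bar r_{\mathcal D'})\big)^k.\qquad\square$$

### 4.2 The reference execution

Fix $\mathcal D$ and $i$ for this section and the next. Once the server has chosen $\mathcal R_t$, define

$$r_t=\mathcal R_t(x_i),\qquad q_t=\frac1{n-1}\sum_{j\ne i}\mathcal R_t(x_j),\qquad q_{t,\tau}=(1-\tau)q_t+\tau r_t .$$

The average message law of $\mathcal D$ in round $t$ is $\bar r_{t,\mathcal D}=q_{t,1/n}$.

Let $Q$ be the law of the labelled execution in which client $i$, whenever sampled, draws its message from $q_t$. This law does not depend on $x_i$, and it will be our $Q_{\mathcal D_{-i}}$. By the chain rule,

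$$\mathrm{KL}(\Pi^{\rm lab}(\mathcal D)\|Q)=\frac1n\,\mathbb E\sum_tk_t\,\mathrm{KL}(r_t\|q_t),\tag{4}$$

where the expectation is over the true execution on $\mathcal D$.

We compare $\mathcal D$ with two kinds of families, each of $n-1$ datasets counted with multiplicity.

- In $\mathcal F_0$, the record $x_i$ is replaced by $x_j$ for one $j\neq i$. Over this family, $\bar r_{t,\mathcal D'}$ averages to $q_{t,0}$.
- In $\mathcal F_s$, for $1\le s\le n-1$, the other clients are arranged on a cycle and $s$ consecutive records are replaced by $x_i$. Over this family, $\bar r_{t,\mathcal D'}$ averages to $q_{t,(s+1)/n}$.

Let $K_s$ be the supremum of the KL divergence between transcripts on datasets differing in at most $s$ records. Apply the chain rule and Lemma 2 to each member of a family. Then average, using convexity of KL in its second argument. This gives

$$\mathbb E\sum_tk_t\,\mathrm{KL}(q_{t,1/n}\|q_{t,0})\le K_1,\qquad \mathbb E\sum_tk_t\,\mathrm{KL}(q_{t,1/n}\|q_{t,(s+1)/n})\le K_s.\tag{5}$$

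All expectations in (4) and (5) are over the same execution. This is why adaptivity causes no loss.

### 4.3 Summing over group sizes

Define

$$G(\tau)=\mathbb E\sum_tk_t\sum_y\frac{(1-\tau)\,(r_t(y)-q_t(y))^2}{q_{t,\tau}(y)},\qquad0<\tau<1,$$

with $0/0=0$. The function $G$ is non-increasing, because $q_{t,\tau}/(1-\tau)=q_t+\frac\tau{1-\tau}r_t$ is non-decreasing.

The identity $u\log(u/v)-u+v=\int_v^u\frac{u-z}z\,dz$ gives

$$\mathrm{KL}(q_{t,a}\|q_{t,b})=\int_{\min(a,b)}^{\max(a,b)}|a-\tau|\sum_y\frac{(r_t(y)-q_t(y))^2}{q_{t,\tau}(y)}\,d\tau .\tag{6}$$

Taking $a=1$ and $b=0$ shows that (4) equals $\frac1n\int_0^1G$.

Substitute (6) into (5) and use $1-\tau\le1$. Chebyshev's integral inequality for two non-increasing functions yields

$$K_1\ge\int_0^{1/n}\Big(\frac1n-\tau\Big)G(\tau)\,d\tau\ge\frac1{2n}\int_0^{1/n}G\ge\frac1{4n}\int_0^{2/n}G .$$

For $1\le s\le n-2$, monotonicity yields

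$$K_s\ge\int_{1/n}^{(s+1)/n}\Big(\tau-\frac1n\Big)G(\tau)\,d\tau\ge\frac{s^2}{2n^2}\,G\Big(\frac{s+1}n\Big).$$

Split $[2/n,1]$ into the intervals $[\frac{u+1}n,\frac{u+2}n]$ for $1\le u\le n-2$. On the $u$-th interval, $G\le2n^2K_s/s^2$ for every $s\le u$. Hence

$$\mathrm{KL}(\Pi^{\rm lab}(\mathcal D)\|Q)\le4K_1+2\sum_{u=1}^{n-2}\min_{1\le s\le u}\frac{K_s}{s^2}.\tag{7}$$

We have $K_1\le\epsilon$. With $s=\min\{u,\lfloor\lambda\rfloor\}$, Lemma 1 gives $K_s/s^2\le e\epsilon(1/u+2/\lambda)$. So (7) is at most

$$4\epsilon+2e\epsilon\log(en)+4e\epsilon n/\lambda\le11\epsilon\big(n/\lambda+\log(en)\big).\qquad\square$$

## 5 Proof of Theorem 2: Converse for Approximate DP

The KL divergences may now be infinite. We bound a related quantity with high probability, and then show that messages with very large likelihood ratios are rarely sent.

Keep the notation of Section 4.2, and let $P$ be the law of $\Pi(\mathcal D)$. Put

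$$s=\Big\lceil\frac{\log(1/\delta)}{4\epsilon}\Big\rceil,\qquad\beta=\frac{s+1}n,\qquad B=\frac{40n^2\epsilon}s,\qquad W_t=\sum_y\frac{(r_t(y)-q_t(y))^2}{q_t(y)+\beta r_t(y)}.$$

The assumption on $\delta$ gives $1\le s\le\lceil n/4\rceil\le n-1$, so $\beta\le1$.

**Lemma 3.** $P\big(\sum_tk_tW_t>B\big)\le4n^2\delta^{3/4}$.

*Proof.* Take $\mathcal D'\in\mathcal F_s$, with transcript law $P'$. Let $Z=P'/P$ and $A=\sum_tk_t\,h^2(\bar r_{t,\mathcal D},\bar r_{t,\mathcal D'})$. Applying Lemma 2 conditionally in each round gives $\mathbb E_P[\sqrt Z\,e^A]\le1$.

The additive term in Lemma 1(2) is at most $n\delta^{3/4}$. For $E=\{Z<e^{-s\epsilon}/2\}$, that lemma gives $P(E)\le P(E)/2+n\delta^{3/4}$. By Markov's inequality,

$$P(A>5s\epsilon)\le2n\delta^{3/4}+\sqrt2\,e^{-9s\epsilon/2}\le4n\delta^{3/4}.$$

So, except with probability $4n^2\delta^{3/4}$, we have $A\le5s\epsilon$ for every member of $\mathcal F_s$.

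On this event, convexity of $h^2$ gives $\sum_tk_t\,h^2(q_{t,1/n},q_{t,\beta})\le5s\epsilon$. Both $q_{t,1/n}$ and $q_{t,\beta}$ are at most $q_t+\beta r_t$, and they differ by $\frac sn(r_t-q_t)$. Therefore $h^2(q_{t,1/n},q_{t,\beta})\ge s^2W_t/(8n^2)$, and $\sum_tk_tW_t\le B$. $\square$

**Lemma 4.** Let $E_t=\{y:r_t(y)>100n\,q_t(y)\}$. Let $H$ be the event that, in some round $t$, the histogram contains a message from $E_t$. Then $P(H)\le10\delta$.

*Proof.* Let $P'$ be the transcript law on any $\mathcal D'\in\mathcal F_0$. The sets $E_t$ remain defined through $\mathcal D$, so $H$ is a fixed set of transcripts.

Condition on a history ending with the server's choice in round $t$. Under $P$, a message from $E_t$ appears with probability at least $\frac{k_t}nr_t(E_t)$. Under $P'$, the expected number of such messages is at most $2k_tq_t(E_t)\le\frac1{50}\cdot\frac{k_t}nr_t(E_t)$.

Let $V$ be the event that some prefix of the transcript is more than six times as likely under $P'$ as under $P$. Splitting by the first such prefix gives $P(V)\le P'(V)/6$. Privacy gives $P'(V)\le eP(V)+\delta$, so $P'(V)\le2\delta$.

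Splitting $H$ by the first round in which it occurs now gives $P'(H)\le2\delta+\frac6{50}P(H)$. Together with $P(H)\le eP'(H)+\delta$, this gives $P(H)\le10\delta$. $\square$

We now construct $\widetilde P$. Obtain $\tilde r_t$ from $r_t$ by capping it at $100n\,q_t$ and redistributing the removed mass in proportion to $(q_t-r_t)_+$. The removed mass is at most $\sum_y(q_t-r_t)_+$. Thus $\tilde r_t(y)$ lies between $r_t(y)$ and $q_t(y)$, we have $\tilde r_t\le100n\,q_t$, and $\tilde r_t\ge r_t$ outside $E_t$.

Let $\widetilde P$ be the law of the labelled execution in which client $i$ uses $\tilde r_t$ while $\sum_{u\le t}k_uW_u\le B$, and uses $q_t$ afterwards. It can be coupled to agree with the true execution unless the event of Lemma 3 or Lemma 4 occurs. Its distance from $\Pi^{\rm lab}(\mathcal D)$ is therefore at most $4n^2\delta^{3/4}+10\delta\le7n^2\delta^{3/4}$.

For the divergence, let $\varphi(v)=v\log v-v+1$. This is at most both $(v-1)^2$ and $(v-1)\log v$. Where $q_t(y)>0$, write $u=r_t(y)/q_t(y)$ and $\tilde u=\tilde r_t(y)/q_t(y)$. Since $1+\beta u\le2+\beta(u-1)_+$,

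$$(1+\beta u)\,\varphi(\tilde u)\le\big(2+\beta\log(100n)\big)(u-1)^2 .$$

Hence $\mathrm{KL}(\tilde r_t\|q_t)\le(2+\beta\log(100n))W_t$. The chain rule and $\beta\le2s/n$ give

$$\mathrm{KL}(\widetilde P\|Q)\le\frac Bn\big(2+\beta\log(100n)\big)\le\frac{80n\epsilon}s+80\epsilon\log(100n)\le\kappa.\qquad\square$$

## 6 Proof of Theorem 3: Privacy-Convergence Trade-off

### 6.1 Lower bound

The next lemma is a version of the sparse mean estimation bounds in [BGM+16, DR19, AFN+26]. We give a direct proof that accommodates $\eta$.

**Lemma 5 (From leakage to risk).** Suppose a memoryless protocol for selection has local leakage $(\kappa,\eta)$ with $n\eta\le7$. Put $v=2n\kappa/d+28$. On some dataset, its expected excess risk is at least $\frac1{20\sqrt v}-\sqrt{2\log d/n}$.

*Proof.* Let $\mathbb E_0$ refer to independent uniform records in $\{\pm1\}^d$. Let $\pi$ be the labelled transcript and $m_i(\pi)=\mathbb E_0[x_i\mid\pi]$, with $m_i=0$ on impossible transcripts. The probability of $\pi$ given $\mathcal D$ is a product of factors, each involving at most one record. The records therefore remain independent given $\pi$.

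Put $g=\langle m_i,x_i\rangle-\frac12\|m_i\|_2^2$. It takes values in an interval of length $2d$, and $\mathbb E_0g=\frac12\mathbb E_0\|m_i\|_2^2$. For each dataset, Definition 4 and (1) give

$$\mathbb E[g\mid\mathcal D]\le2d\eta+\kappa+\log\mathbb E_{\pi\sim Q_{\mathcal D_{-i}}}[e^g].$$

For fixed $\pi$, the average of $e^g$ over uniform $x_i$ is at most one, because $\cosh z\le e^{z^2/2}$. Since $Q_{\mathcal D_{-i}}$ does not depend on $x_i$, Jensen's inequality shows that the last term has non-positive average. Hence $\mathbb E_0\|m_i\|_2^2\le2\kappa+4d\eta$. The numbers $v_j=\sum_i\mathbb E_0m_{ij}^2$ thus satisfy $\frac1d\sum_jv_j\le v$.

Let $\alpha=1/(5\sqrt v)\le1/2$. Let $\mathbb E_j$ refer to the same experiment, except that coordinate $j$ of every record has mean $\alpha$. By conditional independence, the likelihood ratio of $\pi$ is $\prod_i(1+\alpha m_{ij})$. For $i\ne i'$, conditional independence also gives $\mathbb E_0[m_{ij}m_{i'j}]=\mathbb E_0[x_{ij}x_{i'j}]=0$.

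Using $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, and $e^z\ge1+z$, the total variation distance between the two laws of $\pi$ is

$$\mathbb E_0\Big(1-\prod_i(1+\alpha m_{ij})\Big)_+\le\alpha\,\mathbb E_0\Big|\sum_im_{ij}\Big|+\alpha^2v_j\le\alpha\sqrt{v_j}+\alpha^2v_j .$$

Its average over $j$ is at most $\frac15+\frac1{25}<\frac14$. The output $\theta$ therefore satisfies $\frac1d\sum_j\mathbb E_j\theta_j\le\frac1d+\frac14\le\frac34$.

Choose $j$ with $\mathbb E_j\theta_j\le3/4$. The population excess risk is $\alpha(1-\mathbb E_j\theta_j)\ge\alpha/4$. For the empirical risk,

$$\mathbb E_j\big[\max_l\bar x_l-\langle\theta,\bar x\rangle\big]\ge\alpha(1-\mathbb E_j\theta_j)-\mathbb E_j\max_l(\bar x_l-\mathbb E_j\bar x_l)\ge\frac\alpha4-\sqrt{\frac{2\log d}n},$$

by the maximal inequality for sub-Gaussian variables. $\square$

In each case of Theorem 3, Theorem 1 or 2 gives $n\kappa\le CN$. In case 2, $\delta\le n^{-4}$ gives $n\eta\le7$; in the other cases $\eta=0$. Lemma 5 now gives the lower bounds.

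### 6.2 Upper bound

We use the following result [AB09, BC12]. For the $d$-armed bandit problem with losses in $[0,1]$, chosen by a possibly adaptive adversary, there is an algorithm whose expected regret over $T$ rounds against each fixed arm is at most $C\sqrt{dT}$.

The server runs this algorithm with batch size one. In round $t$ it has a distribution $\theta_t\in\mathcal C$ and draws $j_t\sim\theta_t$. The sampled client computes a subgradient $g$ of its loss at $\theta_t$ and sends a bit with mean $\frac12+\frac14g_{j_t}$. The server treats this bit as the loss of arm $j_t$.

Average the regret bound over arms, with weights given by a minimizer $\theta^*$. For subgradients $\nabla F(\theta_t)$ this gives $\mathbb E\sum_t\langle\nabla F(\theta_t),\theta_t-\theta^*\rangle\le C\sqrt{dT}$. By convexity, $\frac1T\sum_t\theta_t$ has expected excess risk at most $C\sqrt{d/T}$.

Each received bit has conditional mean in $[\frac14,\frac34]$, and changing one record moves this mean by at most $\frac1{2n}$. Each round is thus $(2/n,0)$-DP. By (2) and adaptive composition [Mir17], the RDP parameter at order $\lambda$ is at most $\min\{2T\lambda/n^2,\,2T/n\}$.

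So $T=\lfloor N/2\rfloor$ is allowed in case 1 and under pure DP. The conversion in Section 2 allows $T=\lfloor N/18\rfloor$ in case 2. If $T=0$, any output has excess risk at most 2. $\square$

## 7 Proof of Theorem 4: One Bit Is Universal

An *instruction* is a step executed by one hidden, uniformly random client. We first implement instructions at any batch size. We then use them to produce a coin whose bias is proportional to any chosen symmetric function of the dataset. Finally, we sample from $\mathcal A$ using such coins.

### 7.1 Implementing an instruction

Fix $\xi\in(0,1)$. Each of the $k$ sampled clients becomes active independently with probability $\xi/k$. Inactive clients keep their states and send $\bot$. Active clients execute the instruction and send a sign, which is $+1$ unless the instruction specifies otherwise.

The server repeats the round until someone is active. It aborts the protocol if two or more clients are active together, or if $\lceil\xi^{-2}\rceil$ attempts pass with nobody active. This has probability at most $2\xi$ per instruction.

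The activity counts have a law independent of the data and the states. Given these counts and no abort, the clients executing successive instructions are independent and uniform.

### 7.2 Writing a function into the parity

For $|b|\le1$, let $\mu_b(\sigma)=2^{-n}(1+b\prod_i\sigma_i)$. Under this law the parity has mean $b$, and the state is uniform given its parity.

**Lemma 6 (State preparation).** There is $b_0\in(0,\frac12]$, depending only on $n$ and $|\mathcal X|$, with the following property. For every symmetric $\phi:\mathcal X^n\to[0,1]$ and every $\zeta>0$, there is a list of instructions, all sending $+1$, that takes any initial state law to one within a pointwise factor $e^{\pm\zeta}$ of $\mu_{b_0\phi(\mathcal D)}$, for every $\mathcal D$. Its length does not depend on $\phi$.

*Proof.* Let $a\in\mathbb R$ and $g:\mathcal X\to\mathbb R$ satisfy $|a|+|g|\le1$. In the instruction $\mathrm{Write}(a,g)$, the chosen client $i$ replaces $\sigma_i$ by a random sign with mean $a\sigma_i+g(x_i)$. For $J\subseteq[n]$, put $w_J=\mathbb E\prod_{i\in J}\sigma_i$. One instruction acts by

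$$w_J\ \longmapsto\ \Big(1-\frac{(1-a)|J|}n\Big)w_J+\frac1n\sum_{i\in J}g(x_i)\,w_{J\setminus\{i\}}.\tag{8}$$

We use three procedures.

- **Erase** repeats $\mathrm{Write}(0,0)$ a total of $\ell$ times. It multiplies $w_J$ by $(1-|J|/n)^\ell$. As $\ell\to\infty$, it takes every law to $\mu_0$.

- **Mix** repeats $\mathrm{Write}(-1,0)$ a total of $2\ell$ times. It multiplies $w_J$ by $(1-2|J|/n)^{2\ell}$. As $\ell\to\infty$, it takes every law to $\mu_b$, where $b$ is that law's value of $w_{[n]}$.

- **Stamp**$(X,\beta)$, for $X\in\mathcal X^n$ and $\beta\in[0,1]$, applies $\mathrm{Write}(\frac12,g_t)$ for $t=1,\dots,n$. Here $g_1=\frac\beta2\mathbf 1\{\cdot=X_1\}$ and $g_t=\frac12\mathbf 1\{\cdot=X_t\}$ for $t\ge2$.

Suppose Stamp starts from $\mu_b$, whose only possibly nonzero moments are $w_\emptyset=1$ and $w_{[n]}=b$. Unroll (8) for $n$ steps. The contribution of the initial $w_{[n]}$ is halved at each step. A contribution from $w_\emptyset$ reaches $w_{[n]}$ only by adding a new client at every step. The final value is therefore

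$$w_{[n]}=2^{-n}b+\beta(2n)^{-n}\cdot\#\{\text{permutations }\varpi:\ x_{\varpi(t)}=X_t\text{ for all }t\}.$$

The count is zero unless $\mathcal D$ is a reordering of $X$. In that case it equals $\mathrm{aut}(X)\ge1$, the number of permutations fixing $X$.

Let $X^1,\dots,X^M$ represent all multisets of $n$ records. Run Erase. Then, for $j=1,\dots,M$, run Stamp$(X^j,\beta_j)$ followed by Mix, where $\beta_j=2^{-nj}\phi(X^j)/\mathrm{aut}(X^j)$. Suppose $\mathcal D$ is a reordering of $X^j$. In the limit $\ell\to\infty$, the final law is $\mu_b$ with

$$b=2^{-n(M-j)}\,(2n)^{-n}\,2^{-nj}\phi(\mathcal D)=b_0\phi(\mathcal D),\qquad b_0:=2^{-nM}(2n)^{-n}.$$

Erase and Mix converge uniformly over starting laws, and Markov kernels contract total variation. The convergence is thus uniform in $\phi$, $\mathcal D$ and the initial law. The limit gives every state probability at least $2^{-n-1}$, so a large finite $\ell$ gives the multiplicative bound. $\square$

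The procedure **Read** consists of $n$ instructions. In each, the chosen client sends $\sigma_i$ and replaces it by a fresh uniform sign.

Suppose Read starts from $\mu_b$. If its $n$ clients are distinct, the product of the messages is the parity. Otherwise the product includes a fresh uniform sign and has mean zero. So the product has mean $b\,n!/n^n$.

### 7.3 Sampling from the mechanism

Fix a sequence $z_1,\dots,z_S$ that cycles through $\mathcal Z$ a whole number of times. Phase $p$ of the protocol prepares the state for a function $\phi_p$, using Lemma 6, and then runs Read. The function $\phi_p$ depends on the transcript so far, and we define it together with the simulator.

On input $Z\in\mathcal Z$, the simulator produces phase $p$ as follows. It generates the server's requests and the activity counts for the preparation, which needs no data. It then draws a state from $\mu_{b_0\mathbf 1\{Z=z_p\}}$ and runs Read on that state. It aborts under the same rule as the server.

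For every dataset $\mathcal D$, define

$$\phi_p(\mathcal D)=\Pr[Z=z_p\mid\text{transcript of phases }1,\dots,p-1],$$

computed in the simulated execution with $Z\sim\mathcal A(\mathcal D)$. This definition is recursive in $p$. Both $\mu_0$ and $\mu_{b_0}$ have full support, so the set of possible transcripts does not depend on $Z$ or $\mathcal D$. Hence $\phi_p$ is well defined. It is symmetric because $\mathcal A$ is, and the server can compute its whole table.

*Privacy.* Condition on the transcript up to the start of Read in phase $p$. In the simulation the state has law exactly $\mu_{b_0\phi_p(\mathcal D)}$, since $\mu_b$ is affine in $b$. In the protocol it has this law up to a factor $e^{\pm\zeta}$, by Lemma 6. The rest of the phase, including a possible abort, is the same data-independent channel applied to the state. Multiplying over phases, the transcript laws agree up to $e^{\pm S\zeta}$.

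*Accuracy.* In the simulation, given $Z$ and no abort, the products returned by Read are independent. The $p$-th has mean $b_0\,n!\,n^{-n}\mathbf 1\{Z=z_p\}$. The server outputs the $z$ whose phases have the largest sum. By the law of large numbers, we can choose $S$ so that this differs from $Z$ with probability at most $\eta/3$.

Next set $\zeta=\eta/(3S)$, which fixes the number of instructions. Finally, choose $\xi$ so that the abort probability is at most $\eta/3$. The real and simulated transcripts are within total variation distance $\eta/3$, and both claims follow. $\square$

## 8 Proof of Theorem 5: Selection in Polynomially Many Rounds

Put $b_j=\exp(-L(1-\bar x_j)/2)\in[e^{-L},1]$. A *$j$-coin* is a random sign with mean $b_j/2$. We first analyze an algorithm that tosses ideal coins, and then implement them. We may assume that $L$ exceeds a large absolute constant.

**The algorithm.** Run at most $\lceil e^{4L}\rceil$ trials. Each trial has an independent pair $(j,u)$, where $j$ is uniform in $[d]$ and, independently, $u\in\{0,\dots,5L\}$ satisfies $\Pr[u\ge v]=2^{-v}$ on that range. For $v=0,\dots,u$, toss $2^v$ fresh $j$-coins. If their sum is at least $10\sqrt{L2^v}$, stop the algorithm and output $j$. If no trial stops it, output an arbitrary index.

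Let $v_j$ be the least $v$ with $2^vb_j^2\ge900L$. Then $v_j\le5L$ and $2^{v_j}b_j^2<1800L$. Put $B=\frac1d\sum_jb_j^2$ and $m=\lceil1800L^2/B\rceil$, so that $m\le e^{4L}$ and $mB\le3600L^2$. Regard all pairs as drawn in advance. Each of the following fails with probability at most $e^{-L}$.

- **(a)** Every sum is within $5\sqrt{L2^v}$ of its mean. This follows from Hoeffding's inequality and a union bound. On this event, stopping requires $2^vb_j^2\ge100L$, and reaching $v=v_j$ forces a stop.
- **(b)** One of the first $m$ pairs has $u\ge v_j$. Each pair does so with probability at least $B/(1800L)$.
- **(c)** The quantities $b_j^2\sum_{v\le\min(u,v_j)}2^v$, summed over the first $m$ pairs, total at most $CL^3$. They are independent, lie in $[0,3600L]$, and have mean at most $6LB$, so the Chernoff bound applies.

**Accuracy.** Call $j$ bad if $\bar x_j<\max_l\bar x_l-\alpha$. A bad index has $b_j^2\le de^{-\alpha L}B$. The probability that one of the first $m$ pairs has a bad $j$ and $2^ub_j^2\ge100L$ is at most

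$$m\cdot\frac{de^{-\alpha L}B}{100L}\le36Lde^{-\alpha L}\le\delta/4 .$$

Outside this event, (a) and (b) imply that the output is not bad.

**Privacy.** Changing one record changes $b_j$ by a factor of at most $e^{L/n}$, and hence by at most $\Delta_j:=2Lb_j/n$. The log-likelihood ratio of one $j$-coin is then at most $\Delta_j$ in absolute value.

Let $\Lambda$ be the log-likelihood ratio of the whole execution between $\mathcal D$ and a neighbor. Let $V$ be the sum of $\Delta_j^2$ over all tossed coins. Applying (2) to each toss gives $\mathbb E\exp(s\Lambda-s(s+1)V/2)\le1$ for every $s>0$.

Take $s=2L/\epsilon$. Except with probability $e^{-L}$, we have $\Lambda\le\epsilon/2+3LV/(2\epsilon)$. On (a)–(c), $V\le CL^5/n^2$. Our assumption on $n$ therefore gives $\Pr[\Lambda>\epsilon]\le4e^{-L}$, so the ideal algorithm is $(\epsilon,4e^{-L})$-DP.

**Implementing a coin.** In one round, every client sends $\bot$ and sets $\sigma_i$ to an independent sign with mean $2^{-1/n}\exp(-L(1-x_{ij})/(2n))$. The parity then has mean $b_j/2$. Run Mix, which brings the state within total variation distance $2^ne^{-4\ell/n}$ of $\mu_{b_j/2}$. Finally, all clients send their states, and the server multiplies them. Under $\mu_{b_j/2}$, this view is a data-independent randomization of a $j$-coin.

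The algorithm tosses $e^{O(L)}$ coins. Choose $\ell=O(n(n+L))$ and $1/\xi=\mathrm{poly}(n)e^{O(L)}$ so that all mixing errors and abort probabilities sum to at most $e^{-L}$. The real protocol is then $(\epsilon,8e^{-L})$-DP, and it fails with probability at most $\delta/4+3e^{-L}$. Both error terms are at most $\delta$, and the number of rounds is as claimed. $\square$

## References

- [AA25] T. Amir and J. Aspnes. Privacy in population protocols with probabilistic scheduling. *Theoretical Computer Science* 1024, 2025.
- [AB09] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT 2009.
- [AFN+26] H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, and S. Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.
- [BBGN19] B. Balle, J. Bell, A. Gascón, and K. Nissim. The privacy blanket of the shuffle model. CRYPTO 2019.
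- [BC12] S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 2012.
- [BC20] V. Balcer and A. Cheu. Separating local & shuffled differential privacy via histograms. ITC 2020.
- [BEGI25] N. Bitansky, S. Erabelli, R. Garg, and Y. Ishai. Shuffling is universal: Statistical additive randomized encodings for all functions. Cryptology ePrint 2025/1442.
- [BGM+16] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC 2016.
- [BHNS20] A. Beimel, I. Haitner, K. Nissim, and U. Stemmer. On the round complexity of the shuffle model. TCC 2020.
- [BS16] M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC 2016.
- [CGKM21] L. Chen, B. Ghazi, R. Kumar, and P. Manurangsi. On distributed differential privacy and counting distinct elements. ITCS 2021.
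- [CSU+19] A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.
- [CU21] A. Cheu and J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC 2021.
- [DFGR07] C. Delporte-Gallet, H. Fauconnier, R. Guerraoui, and E. Ruppert. Secretive birds: Privacy in population protocols. OPODIS 2007.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [DR19] J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT 2019.
- [EFM+19] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, and A. Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. SODA 2019.
- [FMT21] V. Feldman, A. McMillan, and K. Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. FOCS 2021.
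- [FMT23] V. Feldman, A. McMillan, and K. Talwar. Stronger privacy amplification by shuffling for Rényi and approximate differential privacy. SODA 2023.
- [FS18] V. Feldman and T. Steinke. Calibrating noise to variance in adaptive data analysis. COLT 2018.
- [GDD21] A. M. Girgis, D. Data, and S. Diggavi. Renyi differential privacy of the subsampled shuffle model in distributed learning. NeurIPS 2021; arXiv:2107.08763.
- [GDD+21] A. M. Girgis, D. Data, S. Diggavi, P. Kairouz, and A. T. Suresh. Shuffled model of differential privacy in federated learning. AISTATS 2021.
- [GGK+21] B. Ghazi, N. Golowich, R. Kumar, R. Pagh, and A. Velingker. On the power of multiple anonymous messages. EUROCRYPT 2021.
- [Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.
- [IKOS06] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. Cryptography from anonymity. FOCS 2006.
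- [KMA+21] P. Kairouz, H. B. McMahan, et al. Advances and open problems in federated learning. *Foundations and Trends in Machine Learning*, 2021.
- [Mir17] I. Mironov. Rényi differential privacy. CSF 2017.
- [MT07] F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [TL26] S. Takagi and S. P. Liew. Analysis of shuffling beyond pure local differential privacy. arXiv:2601.19154, 2026.
- [WBK19] Y.-X. Wang, B. Balle, and S. Kasiviswanathan. Subsampled Rényi differential privacy and analytical moments accountant. AISTATS 2019.

## Appendix A: Literature Review

**Amplification:** Upper bounds for shuffled randomizers were developed in [EFM+19, BBGN19, FMT21, FMT23]. Takagi and Liew [TL26] give asymptotic upper and lower bounds for one shuffle of a given randomizer. The analysis in [GDD21] passes through the ternary divergences of [WBK19]. The sum inside (6) is a ternary $\chi^2$-divergence, used here for a lower bound.

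**Removing the shuffler:** For one single-message round, removing the shuffler increases $\epsilon$ by at most $\log n$ [CSU+19], and does not increase it under pure DP [BC20]. Applied round by round, these results give bounds that grow with the number of rounds. The bounds in Theorems 1 and 2 do not.

**Anonymous computation:** Hiding a value in anonymously re-randomized additive shares, as Mix does, goes back to [IKOS06]. Private computation by anonymous agents with small memory has also been studied in population protocols [DFGR07, AA25]. Agents in that model interact in pairs, whereas our clients communicate only with the server.

## Appendix B: Proof of Lemma 1

Let $P=P_0,\dots,P_s=P'$ be the output laws along a path of neighboring datasets. Part 2 follows by applying Definition 1 along the path.

Part 1 is immediate for $\lambda\in\{1,\infty\}$. Otherwise put $a=1-1/\lambda$. The laws have a common support, and Hölder's inequality gives, for every $g\ge0$,

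$$\log\mathbb E_{P_j}[g]\le a\epsilon+a\log\mathbb E_{P_{j+1}}[g^{1/a}].$$

Start from $g=(P_0/P_s)^{a^s}$ and apply this $s$ times. The last expectation is $\mathbb E_{P_s}[P_0/P_s]=1$. By Jensen's inequality,

$$a^s\,\mathrm{KL}(P_0\|P_s)\le\log\mathbb E_{P_0}[g]\le\epsilon\sum_{j=1}^sa^j .$$

Hence $\mathrm{KL}(P_0\|P_s)\le\epsilon\sum_{j=0}^{s-1}a^{-j}$. Since $s\le\lambda$, each term is at most $(1+\frac1{\lambda-1})^{\lambda-1}\le e$. $\square$
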